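# Lower bounds on the size of moves in exact one-sided quantum Monte Carlo dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inoue derived flows of order parameters from a quantum Monte Carlo rule in which a spin sees the next Trotter slice but not the previous one. We ask how far such a rule can be improved, at positive temperature and positive transverse field. We allow every continuous-time dynamics that changes one of the $M$ slices at a time and reads only that slice and at most $(M-3)/2$ following ones. If such a dynamics preserves the Suzuki–Trotter measure exactly, it comes from a matrix commuting with the transfer matrix. For the infinite-range ferromagnet, it must then either conserve the slice magnetization or have a move that changes it by at least $2/3$. Irreducible exact rules also need moves of order $N$ spins for the infinite-range random field model and, almost surely, for the Sherrington–Kirkpatrick and finite-pattern Hopfield models. They can be built from single flips precisely for unions of zero-field rings and open chains with longitudinal fields only at their ends. On periodic lattices of side $L$ and dimension at least two, without longitudinal field, they need moves of more than $\log_5L$ spins. Exactness is essential: at fixed $N$, an explicit one-sided single-flip rule has stationary error $O(M^{-1/2})$.

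## 1. Introduction

A Markov chain Monte Carlo method is useful in Bayesian inference or statistical mechanics because its stationary distribution is known. For quantum spins, the Suzuki–Trotter decomposition [1] supplies the target, a classical measure on a ring of slices. Detailed balance is the usual way to reach it, and it makes each slice respond to both of its neighbours.

Inoue [2] studied this dynamics macroscopically for infinite-range models, with an application to image restoration. His local field contains the following slice and omits the preceding one. His flow equation is obtained by replacing a dynamical average with an equilibrium one and making the static approximation. In section 2.1 we shall see that the omission closes the equations without either step, but changes their steady state. Coolen and Nikoletopoulos [3] use both neighbours, and then need a closure assumption. This suggests looking for better one-sided rates with the correct stationary measure.

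There is reason to hope for them. Künsch [4] found a totally asymmetric dynamics preserving the Ising measure on the square lattice. Godrèche and Bray [5] and Godrèche [6] analysed the balance equations for homogeneous single-flip rates depending on nearest neighbours. They found totally asymmetric solutions on the chain and on the square and triangular lattices, and none on the cubic lattice. Their results leave open rates that read whole slices, disordered couplings, and moves of several spins.

We treat all of these possibilities for the Suzuki–Trotter measure, with moves confined to one slice and rates reading less than half of the ring. We show that an exact one-sided rule yields a conserved quantity of the transfer matrix, and we bound the number of spins that this quantity flips. For the infinite-range ferromagnet and three disordered models mentioned in [2], irreducible exact rules need moves of order $N$ spins. This order is optimal.

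The passage from a commutation relation to a dynamics is the intertwining construction of Diaconis and Fill [7], Borodin and Ferrari [8], and Borodin and Olshanski [9]. Related dynamics on interlacing arrays are classified in [10]. Our contribution is its necessity in the present setting, and the lower bounds. Conserved quantities of the planar Ising transfer matrix are classical [11]. Nontrivial ones of bounded spatial range have been excluded for higher-dimensional quantum Ising Hamiltonians [12] and for the three-dimensional Ising transfer matrix [13]; see also [14]. We assume no bound on spatial range, and use instead the non-negativity of transition rates.

Section 2 gives the formulation and treats the ferromagnet. Section 3 deals with general couplings, and section 4 discusses the limits of the results. Two longer proofs are in the appendices.

## 2. The model system and one-sided dynamics

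Consider

$$H=-\sum_{i<j}J_{ij}\sigma_i^z\sigma_j^z-\sum_ih_i\sigma_i^z-\Gamma\sum_i\sigma_i^x$$

on $N$ sites, with real $J_{ij}=J_{ji}$ and $J_{ii}=0$. Throughout, $0<\beta,\Gamma<\infty$ and $M\ge5$. Put

$$\varepsilon=\beta/M,\qquad \theta=e^{-2B}=\tanh\varepsilon\Gamma .$$

For $x,y\in\{\pm1\}^N$ define

$$D(x)=\exp\Big[\varepsilon\sum_{i<j}J_{ij}x_ix_j+\varepsilon\sum_ih_ix_i\Big],\qquad V(x,y)=e^{Bx\cdot y},\qquad \phi_i(x)=\varepsilon\Big(h_i+\sum_jJ_{ij}x_j\Big).$$

Regarding $D$ as a diagonal matrix, the transfer matrix and the Suzuki–Trotter measure are

$$T=D^{1/2}VD^{1/2},\qquad \pi(\sigma_1,\dots,\sigma_M)\propto\prod_{k=1}^MT(\sigma_k,\sigma_{k+1}),\qquad \sigma_{M+1}=\sigma_1. \tag{1}$$

Here $\sigma_k=(\sigma_1(k),\dots,\sigma_N(k))$ is the $k$-th slice, with magnetization $m_k=N^{-1}\sum_i\sigma_i(k)$. The matrix $T$ is symmetric and has positive entries. It is invertible, because $V$ is a tensor power of an invertible $2\times2$ matrix.

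For a set of sites $A$, we write $x^A$ for $x$ with the spins in $A$ flipped, and $x_A=\prod_{i\in A}x_i$. We abbreviate $x^{\{i\}}$ to $x^i$.

### 2.1. The transition rates

For $J_{ij}=J/N>0$ and $h_i=0$, the flip rate written in [2] is

$$\tfrac12\big[1-\sigma_i(k)\tanh\big(\varepsilon Jm_k+B\sigma_i(k+1)\big)\big].$$

We shall repeatedly use the identity

$$\tanh(as+bs')=\frac{s\sinh2a+s'\sinh2b}{\cosh2a+\cosh2b},\qquad s,s'=\pm1. \tag{2}$$

It shows that the drift of $m_k$ is exactly

$$-m_k+\frac{\sinh(2\varepsilon Jm_k)+m_{k+1}\sinh2B}{\cosh(2\varepsilon Jm_k)+\cosh2B}.$$

Suppose that all the drifts vanish and $m=\max_k|m_k|>0$. The equation at a maximizing $k$ gives $m<\tanh(2\varepsilon Jm)$, and hence $M<2\beta J$. For larger $M$, this flow has no ordered fixed point at any $\Gamma$. We therefore enlarge the class of rules.

**Definition.** A *one-sided rule* is a continuous-time Markov chain in which each transition changes one slice, at a rate

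$$w_k(\sigma_k\to x'\mid\sigma_{k+1},\dots,\sigma_{k+\ell})\ge0,\qquad 1\le\ell\le(M-3)/2.$$

The rule is *exact* if $\pi$ is stationary. A *move* is a pair $x\to x^A$, $A\neq\emptyset$, whose rate is positive for some $k$ and some values of the following slices. We denote by $r$ the largest $|A|$ among the moves.

No symmetry between sites or slices is assumed, and no locality within a slice.

### 2.2. The stationary master equation

**Theorem 1.** *The rates of an exact one-sided rule depend on no slice beyond the next one, and have the form*

$$w_k(x\to x'\mid y)=Q_k(x,x')\frac{T(x',y)}{T(x,y)}. \tag{3}$$

*The matrix $Q$ with off-diagonal entries $M^{-1}\sum_kQ_k(x,x')$ satisfies $QT=TQ$ for a suitable real diagonal.*

*Conversely, if a real matrix $Q$ has non-negative off-diagonal entries and commutes with $T$, then (3) with $Q_k=Q$ is exact. The converse holds for any matrix $T$ with positive entries.*

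*Proof.* After division by $\pi$, the stationary master equation reads $\sum_k(I_k-O_k)=0$. Here $O_k$ is the total jump rate of slice $k$, and

$$I_k=\sum_{x\ne\sigma_k}\frac{T(\sigma_{k-1},x)}{T(\sigma_{k-1},\sigma_k)}\,u(x),\qquad u(x)=w_k(x\to\sigma_k\mid\sigma_{k+1},\dots,\sigma_{k+\ell})\frac{T(x,\sigma_{k+1})}{T(\sigma_k,\sigma_{k+1})}.$$

Since $M\ge2\ell+3$, the only term involving both $\sigma_{k-1}$ and $\sigma_{k+\ell}$ is $I_k$. The change of $I_k$ under a change of $\sigma_{k+\ell}$ is therefore a number $c$ independent of $\sigma_{k-1}$. If $\delta u$ is the corresponding change of $u$, then

$$\sum_{x\ne\sigma_k}T(z,x)\,\delta u(x)=c\,T(z,\sigma_k)\qquad\text{for all }z.$$

The columns of $T$ are independent, so $\delta u=0$. For $\ell\ge2$, this lowers $\ell$ by one for every $k$. For $\ell=1$, it says that $u(x)$ depends only on $x$ and $\sigma_k$, which is (3).

Averaging the rule over cyclic shifts of the slices preserves exactness and replaces each $Q_k$ by $Q$. Take the diagonal of $Q$ to be zero for the moment. The master equation becomes

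$$\sum_kF(\sigma_k,\sigma_{k+1})=0,\qquad F(x,y)=\frac{(TQ-QT)(x,y)}{T(x,y)}. \tag{4}$$

Fix a slice configuration $o$. The constant configuration gives $F(o,o)=0$. The configuration $(x,y,o,\dots,o)$ then gives

$$F(o,x)+F(x,y)+F(y,o)=0.$$

Taking $y=o$ shows that $F(o,x)=-F(x,o)$. Hence $F(x,y)=\gamma(x)-\gamma(y)$ with $\gamma=F(\cdot,o)$, and $Q+\operatorname{diag}\gamma$ commutes with $T$.

For the converse, the diagonal of $Q$ contributes only a telescoping sum to (4). Thus $QT=TQ$ implies stationarity. ∎

Since $T$ is symmetric, $Q+Q^{\mathsf T}$ also commutes with it. Its positive off-diagonal entries are precisely the moves and their reversals. In proving lower bounds we may therefore take $Q$ symmetric, and we do so.

### 2.3. From the master equation to jumps of the order parameter

The expansion that leads to a deterministic flow in [2] uses the smallness of the jumps of $m_k$. An exact one-sided rule cannot have only small jumps.

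**Theorem 2.** *Let $J_{ij}=J/N$ with $J\ne0$, and let all $h_i$ be equal. If an exact one-sided rule has a move that changes the slice magnetization, then it has a move that changes it by at least $2/3$. In particular $r\ge N/3$.*

*Proof.* Let $\rho\ge1$ be the largest absolute change in the number of up spins in a move. We must show that $\rho\ge N/3$. Put

$$R=D^{-1/2}QD^{1/2},\qquad \widetilde R=DRD^{-1}.$$

The relation $QT=TQ$ becomes $R=V\widetilde RV^{-1}$.

Let $g\in SL_2(\mathbb C)$ act on matrices by conjugation with $g^{\otimes N}$. A matrix has weight $q$ if it raises the number of up spins by $q$. Both $R$ and $\widetilde R$ contain only weights $|q|\le\rho$.

Decompose the space of matrices into irreducible representations. A summand of spin $l$ is isomorphic to the space of forms of degree $2l$ in two variables, with $u^{l+q}v^{l-q}$ of weight $q$. For $l>\rho$, the components of $R$ and $\widetilde R$ in this summand are thus divisible by $(uv)^{l-\rho}$.

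Now $V$ is proportional to $g^{\otimes N}$ with $g\propto\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix}$. The component of $R$ is therefore also divisible by $[(u+\theta v)(\theta u+v)]^{l-\rho}$. Since $0<\theta<1$, no two of the four linear factors are proportional. A nonzero component requires $4(l-\rho)\le2l$. Consequently $R$ and $\widetilde R$ contain only spins $l\le2\rho$.

Let $S^+=\sum_i\sigma_i^+$, and let $R_\rho$ and $\widetilde R_\rho$ be the parts of weight $\rho$. The bound on the spins gives

$$(\operatorname{ad}S^+)^{\rho+1}R_\rho=(\operatorname{ad}S^+)^{\rho+1}\widetilde R_\rho=0. \tag{5}$$

The vectors $e_n=(S^+)^n|{\downarrow\cdots\downarrow}\rangle$, $0\le n\le N$, span the permutation-symmetric subspace. The projection $\Pi$ onto this subspace commutes with $S^+$ and $D$. For $0\le n\le N-\rho$, write

$$\Pi R_\rho e_n=f(n)e_{n+\rho},\qquad \Pi\widetilde R_\rho e_n=\tilde f(n)e_{n+\rho}.$$

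The entries of $R_\rho$ are non-negative and not all zero, so $f\not\equiv0$. A commutator with $S^+$ replaces $f(n)$ by $f(n)-f(n+1)$. By (5), $f$ and $\tilde f$ agree with real polynomials of degree at most $\rho$.

On the other hand, $\log D$ is quadratic in the number of up spins. The definition of $\widetilde R$ gives

$$\tilde f(n)=Ce^{an}f(n),\qquad a=4\varepsilon J\rho/N\ne0,\qquad C>0.$$

The function $\tilde f(t)-Ce^{at}f(t)$ thus has at least $N-\rho+1$ real zeros. Its derivative of order $\rho+1$ is $e^{at}$ times a nonzero polynomial of degree at most $\rho$. By Rolle's theorem, $N-\rho+1\le2\rho+1$. ∎

### 2.4. On the sharpness of the bound

The choice $Q=T$ in Theorem 1 gives an irreducible exact rule with $r=N$, so the order $N$ is optimal. The constant $2/3$ cannot be raised uniformly in $N$, because Theorem 5 below supplies a single-flip rule for $N=3$ in zero longitudinal field.

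Single flips become sufficient if the Trotter error is removed from the target, or if a vanishing bias is accepted.

**Theorem 3.** *Fix $N,\beta,\Gamma$ and arbitrary couplings and fields. Let $T_*=e^{-\varepsilon H}$, and let $\pi_*$ be the measure (1) with $T_*$ in place of $T$.*

*(a) The single-flip rates $w_*(x\to x^i\mid y)=\theta\,T_*(x^i,y)/T_*(x,y)$ preserve $\pi_*$.*

*(b) The stationary distribution $\nu$ of the explicit single-flip rule*

$$w(x\to x^i\mid y)=\theta\exp[-x_i\phi_i(x)-2Bx_iy_i] \tag{6}$$

*is within total variation distance $O(M^{-1/2})$ of both $\pi_*$ and $\pi$ as $M\to\infty$.*

Part (a) is the converse in Theorem 1, with $Q=-\theta H/\Gamma$. Part (b) is proved in Appendix A.

## 3. Disordered systems: bounds for general couplings

Permutation symmetry is no longer available, and we replace it by the expansion in the monomials $x_U$. Consider an exact rule with at least one move, and its symmetric matrix $Q$. Let $\mathcal F$ consist of all subsets of the sets flipped by its moves. A function is *supported in $\mathcal F$* if it is a linear combination of the $x_U$ with $U\in\mathcal F$.

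For every $A$, including $A=\emptyset$, put

$$E_A(x)=\frac{D(x)}{D(x^A)}=\exp\Big[2\varepsilon\sum_{i\in A}x_i\Big(h_i+\sum_{j\notin A}J_{ij}x_j\Big)\Big],\qquad c_A(x)=\frac{Q(x,x^A)}{\sqrt{E_A(x)}}.$$

Then $c_A\ge0$ for $A\ne\emptyset$. The symmetry of $Q$ is equivalent to

$$c_A(x^A)=E_A(x)c_A(x). \tag{7}$$

Given (7), commutation with $T$ is equivalent to the symmetry in $x,y$ of

$$G(x,y)=\frac{(QT)(x,y)}{T(x,y)}=\sum_Ac_A(x)\prod_{i\in A}(\cosh2B-x_iy_i\sinh2B). \tag{8}$$

**Lemma 1.** *If $A$ is maximal in $\mathcal F$, then $x_Ac_A$ and $E_Ax_Ac_A$ are supported in $\mathcal F$. For any $A\in\mathcal F$, once the spins in $A$ are fixed, $c_A$ and $E_Ac_A$ have degree at most $2r-|A|$ in the other spins.*

*Proof.* The coefficient of $y_U$ in (8) is

$$g_U(x)=(-\sinh2B)^{|U|}\,x_U\sum_{A\supseteq U}(\cosh2B)^{|A|-|U|}c_A(x).$$

It vanishes unless $U\in\mathcal F$. Since $G$ is symmetric, each $g_U$ is supported in $\mathcal F$ as a function of $x$. For maximal $A$, the function $g_A$ is a nonzero multiple of $x_Ac_A$.

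In general, inverting this triangular system expresses $c_A$ as a linear combination of the $x_Ug_U$ with $A\subseteq U\in\mathcal F$. Each has degree at most $(r-|A|)+r$ outside $A$. The assertions involving $E_A$ follow from (7). ∎

**Lemma 2.** *For a nonzero function $f$ on $\{\pm1\}^n$ and $b\in\mathbb R^n$,*

$$\deg f+\deg(e^{b\cdot s}f)\ge\#\{j:b_j\ne0\}.$$

*Proof.* Fix the variables with $b_j=0$ at values that keep $f$ nonzero. We may then assume that all $b_j\ne0$. Since $e^{-b_js_j}=\cosh b_j-s_j\sinh b_j$, there is a unique expansion

$$f=\sum_U\alpha_U\prod_{j\in U}e^{-b_js_j},$$

and $\deg f$ is the largest $|U|$ with $\alpha_U\ne0$. Likewise $e^{b\cdot s}f=\sum_U\alpha_U\prod_{j\notin U}e^{b_js_j}$ has degree equal to the largest $n-|U|$ with $\alpha_U\ne0$. The two maxima sum to at least $n$. ∎

### 3.1. Image restoration, spin glasses and associative memory

**Theorem 4.** *For arbitrary couplings and fields, every move $x\to x^A$ of an exact one-sided rule satisfies*

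$$\#\Big\{j\notin A:\ \sum_{i\in A}J_{ij}x_i\ne0\Big\}\le4r-2|A|. \tag{9}$$

*In particular, the following hold for arbitrary $h_i$.*

*(a) If $J_{ij}=J/N\ne0$ and some move changes the magnetization, then $r\ge(N+1)/4$.*

*(b) If the $J_{ij}$, $i<j$, are independent nondegenerate Gaussians, then almost surely every exact one-sided rule with a move has $r\ge N/3$.*

*(c) Let $J_{ij}=N^{-1}\xi_i\cdot\xi_j$, with $\xi_i$ independent and uniform in $\{\pm1\}^p$ and $p$ fixed. Almost surely as $N\to\infty$, every exact one-sided rule with a move changing $\sum_i\xi_ix_i$ has $r\ge(1/8-o(1))N$.*

Case (a) covers the image restoration model of [2], where $h_i=h\tau_i$, for every degraded image $\tau$. An irreducible rule satisfies the condition on moves in all three cases.

*Proof.* Fix the spins in $A$ at their values in the move. Then $c_A$ is a nonzero function of the remaining spins, and $E_A$ is proportional to $e^{b\cdot s}$ with $b_j=2\varepsilon\sum_{i\in A}J_{ij}x_i$. Lemmas 1 and 2 give (9).

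In (a), take a move that changes the magnetization. The left side of (9) is $N-|A|$, so $4r\ge N+|A|$.

In (b), almost surely none of the finitely many nonempty signed sums in (9) vanishes. A move with $|A|=r$ gives $N-r\le2r$.

In (c), take a move with $\delta=\sum_{i\in A}\xi_ix_i\ne0$. Pair the vectors of $\{\pm1\}^p$ by flipping a coordinate at which $\delta$ is nonzero. At least one vector in each pair is not orthogonal to $\delta$. Almost surely, each vector occurs at $(2^{-p}+o(1))N$ sites. The left side of (9) is therefore at least $N/2-o(N)-|A|$, uniformly over the moves. ∎

### 3.2. The systems for which single flips suffice

**Theorem 5.** *An irreducible exact one-sided rule with $r=1$ exists if and only if, for every $i$, at most two of the numbers $h_i,J_{i1},\dots,J_{iN}$ are nonzero.*

The components of the interaction graph must thus be rings without longitudinal field, or open chains with longitudinal fields only at their ends. These are the familiar free-fermion Ising chains.

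*Proof.* Suppose that such a rule exists. Every site can flip, so Lemma 1 shows that each $x_ic_i$ is affine. Write $c_i=a_i-x_i\lambda_i$, where $a_i$ is constant and $\lambda_i$ is affine and independent of $x_i$. The constant $a_i$ is the mean of $c_i$, so it is positive. Equation (7) gives $\lambda_i=a_i\tanh\phi_i$. Hence $\tanh\phi_i$ is affine.

If $i$ has two neighbours $j,j'$, write $\phi_i=ax_j+bx_{j'}+u$, where $ab\ne0$ and $u$ depends on the other spins. With those spins fixed, (2) shows that the coefficient of $x_jx_{j'}$ in $\tanh\phi_i$ is

$$\frac{\sinh2u}{2}\left[\frac1{\cosh2u+\cosh2(a+b)}-\frac1{\cosh2u+\cosh2(a-b)}\right].$$

It vanishes only when $u=0$. Thus $u\equiv0$, and $i$ has neither a field nor a third neighbour.

Conversely, suppose that the condition holds. Then $\phi_i=as+bs'$, where each of $s,s'$ is a neighbouring spin or the constant $1$, and missing terms have coefficient zero. Choose

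$$c_i=(\cosh2a+\cosh2b)(1-x_i\tanh\phi_i)>0.$$

These are Glauber's rates [15] with site-dependent speeds, and they satisfy (7). By (2),

$$\sum_ix_ic_i(x)y_i=\sum_ia_ix_iy_i-\sum_{i\ne j}\sinh(2\varepsilon J_{ij})x_jy_i-\sum_i\sinh(2\varepsilon h_i)y_i$$

for constants $a_i$. The first two sums are symmetric in $x,y$. Choose $c_\emptyset$ so that the part of (8) independent of $y$ equals $\sinh2B\sum_i\sinh(2\varepsilon h_i)x_i$. Then $G$ is symmetric. By Theorem 1, the positive rates $c_i(x)e^{-2Bx_iy_i}$ are exact. ∎

For a uniform ring, this rule is the sum of Künsch's rule [4] and its mirror image.

### 3.3. Finite-dimensional lattices

On a lattice, (9) does not exclude moves that flip a compact droplet. Nevertheless, no bounded number of spins per move is enough, even if those spins may be arbitrarily far apart.

**Theorem 6.** *On $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$ and $L\ge3$, let $h_i=0$ and let $J_{ij}$ be nonzero precisely for nearest neighbours. Every exact one-sided rule with a move has $r>\log_5L$.*

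The couplings may have arbitrary signs and sizes. For $d=2$, the measure $\pi$ is a classical Ising measure on the cubic lattice. The theorem therefore extends the negative result of [5, 6] to nonlocal rates and multi-spin moves within a layer. The proof is in Appendix B.

## 4. Concluding remarks

The one-sided single-flip rule of [2] can be replaced by an irreducible exact one only for the chains of Theorem 5. For the infinite-range models considered here, the smallest possible $r$ for an irreducible exact rule is of order $N$. Theorem 3 locates the obstruction in the Trotter decomposition: $H$ commutes with $e^{-\varepsilon H}$, whereas $T$ generally has no such partner.

The lower bounds concern exact stationarity. They show that a large move has positive rate, but not that it occurs often. The constant in Theorem 3(b) depends on $N$. We have not determined the best constant in Theorem 2 as $N\to\infty$, or the true growth of $r$ in Theorem 6.

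## Appendix A. Stationary error of the single-flip rule

We prove Theorem 3(b). Constants may depend on everything except $M$, which is taken large. Let $P_t$ be the semigroup of (6), and set $t=8M^2$.

We use the standard formula for two jump processes with rates $w',w$ and the same initial law. The relative entropy of the first path law with respect to the second is

$$\mathbb E'\int_0^t\sum\Big(w'\log\frac{w'}w-w'+w\Big)ds, \tag{10}$$

where the sum is over transitions. When $\log(w'/w)$ is bounded, each summand is at most $Cw'\log^2(w'/w)$.

*Approximate stationarity.* Multiply $T$ by a constant so that $T=D^{1/2}e^{\varepsilon\Gamma\sum_i\sigma_i^x}D^{1/2}$. The rates (6) equal $\theta T(x^i,y)/T(x,y)$.

Taylor expansion gives $T-T_*=O(\varepsilon^3)$. It also shows that at Hamming distance $n$, the entries of both matrices are $(\varepsilon\Gamma)^n(1+O(\varepsilon))$. Replacing the $M$ factors of (1) one at a time gives $\|\pi-\pi_*\|_{\rm TV}=O(M\varepsilon^3)$, since the powers of $T$ and $T_*$ up to $M$ are bounded.

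The same estimates show that $\log(w_*/w)=O(\varepsilon)$ always, and that it is $O(\varepsilon^2)$ when $x^i=y$. Under $\pi_*$, two consecutive slices equal $(x,y)$ with probability at most $CT_*(x,y)$. This probability times $w_*$ is at most $C\theta T_*(x^i,y)$. That is $O(\varepsilon)$ if $x^i=y$, and $O(\varepsilon^2)$ otherwise.

Start both processes from $\pi_*$. With $w'=w_*$, the entropy (10) is $O(tM\varepsilon^4)=O(M^{-1})$. Pinsker's inequality gives

$$\|\pi_*P_t-\pi_*\|_{\rm TV}\le CM^{-1/2}. \tag{11}$$

*The free process.* Let $w_0$ be (6) with $\phi_i=0$. The $N$ rings of spins are then independent. Each spin copies its successor at rate $1-\theta^2$, and is reset to each of $+1$ and $-1$ at rate $\theta^2$.

We use the duality of the voter model [16]. Tracing the copying events backwards on one ring gives $M$ coalescing walks. The gap between two consecutive walks is a symmetric random walk started at $1$ and absorbed at $0$ or $M$. Its absorption time $\tau$ satisfies

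$$\mathbb E\tau=\frac{M-1}{2(1-\theta^2)}\le M.$$

All the walks have therefore merged by time $4M^2$ with probability at least $3/4$. The number of distinct walks is at most one plus the number of unabsorbed gaps. Its integral up to time $t$ has mean at most $9M^2$, so it is at most $36M^2$ with probability at least $3/4$.

Condition on walks having both properties. Since $\theta M\to\beta\Gamma$, with probability bounded below there is no negative reset on any walk and there is a positive reset on their common part. Thus, from any initial state, the free process is in the all-plus state at time $t$ with probability at least $c_0>0$.

Two consecutive spins disagree at time $s$ with probability at most $\mathbb P(\tau>s)+4\theta^2\mathbb E\tau$. The expected number of flips up to time $t$ is consequently at most

$$NM(\theta^2t+M+4\theta^2Mt)=O(M^2).$$

*Contraction.* Since $\log(w_0/w)=O(\varepsilon)$, the entropy (10) with $w'=w_0$ is $O(1)$, uniformly in the initial state. For any event $\mathcal E$, the quantity $\mathbb P_0(\mathcal E)\log(1/\mathbb P(\mathcal E))$ is at most this entropy plus $\log2$. Hence $P_t$ reaches the all-plus state from every state with probability at least $c>0$.

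It follows that $P_t$ contracts total variation distance by the factor $1-c$. By (11),

$$\|\nu-\pi_*\|_{\rm TV}\le(1-c)\|\nu-\pi_*\|_{\rm TV}+CM^{-1/2},$$

which proves the claim. ∎

## Appendix B. Derivation of the lattice bound

We prove Theorem 6 by splitting one site of a member of $\mathcal F$ into two and moving them apart, while keeping other chosen sites nearly in place. Distances are graph distances.

### B.1. Retaining distant sites

Let $A$ be maximal in $\mathcal F$, and choose *marked sites* $i_1,\dots,i_n\in A$, with $n\ge0$. Let $\mathcal N_a$ be the ball of radius one about $i_a$. Let $W$ be a set of sites such that $W,\mathcal N_1,\dots,\mathcal N_n$ are at mutual distance at least two. Call $U\subseteq W$ *available* if it is contained in a member of $\mathcal F$ that meets every $\mathcal N_a$.

Choose $x^0$ with $c_A(x^0)>0$. Let $E$ be $E_A$ with the spins outside $W$ fixed at $x^0$.

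**Lemma 3.** *There is a nonzero function $P\ge0$ of the spins in $W$ such that $\chi=x_{A\cap W}P$ and $E\chi$ contain only monomials $x_U$ with $U$ available.*

*Proof.* Put $W_a=\{i_a\}\cup(\mathcal N_a\setminus A)$, and fix the spins outside $W\cup W_1\cup\dots\cup W_n$ at $x^0$. Then $E_A$ is proportional to $E\prod_ae_a(u,s)$, where $u=x_{i_a}$ and $s$ denotes the other spins of $W_a$.

The field vanishes, and all neighbours of $i_a$ outside $A$ lie in $W_a$. We may therefore take $\log e_a$ to be a homogeneous linear function of $s$ for each $u$. In particular $e_a(u,-s)=1/e_a(u,s)$. The positive weights

$$\omega_a(u,s)=\frac{e_a(u,s)^{1/2}}{\sum_{s'}e_a(u,s')^{1/2}}$$

thus satisfy $\sum_s\omega_a=\sum_s\omega_a/e_a=1$ for both values of $u$. Hence both functionals

$$f\mapsto\sum_{u,s}u\,\omega_af,\qquad f\mapsto\sum_{u,s}u\,\omega_af/e_a$$

annihilate every function independent of the spins in $W_a$.

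For all $a$, apply the first functional to $x_Ac_A$ and the second to $E_Ax_Ac_A$. Up to nonzero constants, the results are $\chi$ and $E\chi$, where $P$ is the sum of $c_A\prod_a\omega_a$ over the spins in the sets $W_a$. This $P$ is non-negative and nonzero. By Lemma 1, only monomials indexed by members of $\mathcal F$ that meet every $W_a$ contribute. ∎

In the next two steps we assume the separation required in Lemma 3. It is checked in B.4.

### B.2. Splitting a site

Let $i\in A$ be unmarked. We claim that some member of $\mathcal F$ meets every $\mathcal N_a$ and contains two distinct sites within distance two of $i$.

If $A$ has another site that close to $i$, take $A$ itself. Otherwise, apply Lemma 3 with $W$ the ball of radius one about $i$, and fix $x_i$ so that $\chi\not\equiv0$. All $2d\ge4$ neighbours of $i$ have nonzero coefficients in $\log E$. By Lemma 2, either $\chi$ or $E\chi$ has degree at least two in these neighbours. Some available set therefore contains two of them.

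### B.3. Separating a pair

Let $i,i'\in A$ be unmarked. Suppose that their coordinates along a lattice direction $\mathbf e$ differ by $\delta\ge1$, with $i'$ ahead. We claim that some member of $\mathcal F$ meets every $\mathcal N_a$ and contains two sites, within distance two of $i$ and $i'$ respectively, whose coordinates differ by at least $\delta+1$.

Put $j=i-\mathbf e$ and $j'=i'+\mathbf e$. If $A$ contains $j$, $j'$, a neighbour of $j$ other than $i$, or a neighbour of $j'$ other than $i'$, take $A$ itself.

Otherwise, apply Lemma 3 to $W=\{i,j,i',j'\}$, and call the respective spins $u,s,v,t$. Then $E$ is proportional to $e(u,s)e'(v,t)$, where

$$e=\exp(\kappa us+\alpha u),\qquad e'=\exp(\kappa'vt+\alpha'v),\qquad\kappa\kappa'\ne0.$$

If the claim fails, no available set contains $\{j,i'\}$, $\{i,j'\}$ or $\{j,j'\}$. Lemma 3 then gives

$$\chi=c\,uv+f(u,s)+g(v,t)=\frac{\tilde c\,uv+\tilde f(u,s)+\tilde g(v,t)}{e\,e'}, \tag{12}$$

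where $c$ is the mean of $P$, so $c>0$.

For each fixed $u$, the function $1/e$ is nonconstant in $s$. Hence $1,u,1/e,u/e$ are linearly independent, and there is a linear functional equal to one on $u$ and zero on the other three. Choose the analogous functional in $(v,t)$. Their tensor product takes the value $c$ on the first expression in (12), and zero on the second. This contradiction proves the claim.

### B.4. Iteration

Let $\Lambda\ge1$ be an integer with $5\Lambda\le L$. Suppose that a member of $\mathcal F$ contains $n+1$ sites at mutual distance at least $5\Lambda$.

Mark $n$ of them and split the remaining one by B.2. Then apply B.3 at most $\Lambda-1$ times, until the coordinate difference of the pair is at least $\Lambda$. Before each step, extend the current member of $\mathcal F$ to a maximal one. After each step, replace every marked site by a site of the new member in its ball $\mathcal N_a$.

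Throughout, the marked sites and the balls used stay within distance $\Lambda$ of the original marked sites. The pair and $W$ stay within distance $2\Lambda$ of the site that was split. The separation required in Lemma 3 therefore holds. Since $L\ge5\Lambda$, coordinates in the latter region are unambiguous, and no bond within $W$ wraps around the torus.

The final coordinate difference lies between $\Lambda$ and $4\Lambda$, so the pair is at distance at least $\Lambda$ on the torus. We have obtained a member of $\mathcal F$ with $n+2$ sites at mutual distance at least $\Lambda$.

Let $q=\lfloor\log_5L\rfloor$. Start from any flipped site, and use $\Lambda=5^{q-1},5^{q-2},\dots,1$ in turn. This gives $r\ge q+1>\log_5L$. ∎
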